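# Mann's Method with Perturbation for Lipschitzian Pseudocontractions: Gradients and a Sharp Curl Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a $\kappa$-Lipschitzian, $\eta$-strongly monotone operator on a closed convex subset $C$ of a real Hilbert space. The hybrid method of Ceng and Wen follows a Mann step perturbed by $F$ with a projection onto a shrinking set, and its limit does not depend on $F$. We study the perturbed Mann step on its own, with vanishing parameters satisfying conditions (C1)–(C3) below. It converges strongly to a fixed point, for every Lipschitzian pseudocontraction that has one and all such parameters, if and only if $F$ is a gradient. The limit then solves the variational inequality for $F$ over the fixed point set. For general $F$ and an $L$-Lipschitzian pseudocontraction, convergence holds if $\rho\sqrt{L^2-1}<\eta$, where $2\rho$ is the supremum of the circulation of $F$ per unit area. This bound is sharp. In terms of $\kappa,\eta,L$ alone, the exact condition is $L^{-2}+\eta^2\kappa^{-2}>1$.

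## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is a pseudocontraction if $I-T$ is monotone, that is,
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\quad\forall x,y\in C.\tag{1.1}$$
Its fixed point set is written $\operatorname{Fix}(T)$. The letter $F$ always denotes a mapping $C\to H$ such that, for some $\kappa\ge\eta>0$,
$$\|Fx-Fy\|\le\kappa\|x-y\|,\qquad\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in C.\tag{1.2}$$

With suitable parameters, Mann's iteration converges weakly for strict pseudocontractions with a fixed point [1]. For Lipschitzian pseudocontractions it can fail, as Chidume and Mutangadura showed [2]. One remedy is a second evaluation of $T$, as in Ishikawa's method [3]. Yao, Liou and Marino [4] combined a second evaluation with projections onto shrinking sets. Ceng and Wen [5] then inserted the perturbation $F$:
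$$y_n=(1-\alpha_n)x_n+\alpha_nP_C[Tx_n-\lambda_n\mu F(Tx_n)],\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.3}$$
Here $C_1=C$, $x_1=P_Cx_0$, and $C_{n+1}$ is cut out of $C_n$ by one explicit linear inequality that all fixed points satisfy.

**Theorem CW** (see [5]). *Suppose that $T$ is an $L$-Lipschitzian pseudocontraction with a fixed point, $\{\alpha_n\}$ lies in a compact subinterval of $(0,1/(L+1))$, $\lambda_n\in[0,1)$ tends to $0$, and $0<\mu<2\eta/\kappa^2$. Then both sequences in (1.3) converge in norm to $P_{\operatorname{Fix}(T)}x_0$.*

The same paper extends this theorem to finitely many mappings used cyclically. In both results $F$ has no influence on the limit. Yet the perturbation comes from Yamada's hybrid steepest-descent method [6], where its purpose is to select the solution of
$$p\in\operatorname{Fix}(T),\qquad\langle Fp,y-p\rangle\ge0,\quad\forall y\in\operatorname{Fix}(T).\tag{1.4}$$
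This suggests a question. *If the shrinking projection in (1.3) is deleted, which perturbations make the remaining iteration converge?* After absorbing $\mu$ into $\lambda_n$, that iteration is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C[Tx_n-\lambda_nF(Tx_n)].\tag{1.5}$$

Earlier work covers two situations. In the first, $F$ is arbitrary and $T$ is restricted. Convergence of such schemes to the solution of (1.4) is known for nonexpansive mappings [6–8], and there are variants for strict pseudocontractions [9]. For nonexpansive mappings, Aoyama and Kimura [10] showed that, in a suitable setting, convergence for the special operators $F=I-u$ already implies convergence for all $F$.

In the second situation, $T$ is any Lipschitzian pseudocontraction and $F=I-u$ with $u\in C$. Up to a change of parameters, (1.5) is then the regularized iteration of Bruck [11] and of Chidume and Zegeye [12]. Its continuous-time version converges when the regularization parameter vanishes, is not integrable, and has bounded variation [13]. Residual bounds of order $n^{-1/2}$ for the discrete version were obtained recently in [14, 15].

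These two lines of argument do not combine. The mapping $P_C(I-\lambda F)T$ need not be a contraction, and $I-T+\lambda F\circ T$ need not be monotone. Replacing $F(Tx_n)$ by $F(x_n)$ would restore monotonicity, but the resulting error is as large as the regularizing term until one knows that $x_n-Tx_n\to0$.

We show that the answer depends on the curl of $F$. For $x,y\in C$ put
$$J(x,y)=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt.$$
Let $\rho(F)$ be the least constant $\rho\ge0$ such that
$$|J(x,y)+J(y,z)+J(z,x)|\le2\rho\operatorname{area}(x,y,z),\quad\forall x,y,z\in C,\tag{1.6}$$
where the area is that of the triangle with vertices $x,y,z$. We call $F$ a *gradient* if some $f:C\to\mathbb R$ satisfies $J(x,y)=f(y)-f(x)$ for all $x,y\in C$. For $C=H$ this means $F=\nabla f$. Taking $f=J(z,\cdot)$ shows that $F$ is a gradient exactly when $\rho(F)=0$.

We use parameters $\alpha_n\in(0,1]$ and $\lambda_n>0$, and call them *admissible* if

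- **(C1)** $\lambda_n\to0$ and $\sum_n\alpha_n\lambda_n=\infty$;
- **(C2)** $|\lambda_{n+1}-\lambda_n|\le\varepsilon_n\alpha_n\lambda_n+\delta_n$, where $\varepsilon_n,\delta_n\ge0$, $\varepsilon_n\to0$ and $\sum_n\delta_n<\infty$;
- **(C3)** $\alpha_n/\lambda_n\to0$.

Every nonincreasing sequence $\{\lambda_n\}$ satisfies (C2). One admissible choice is $\alpha_n=(n+1)^{-2/3}$, $\lambda_n=(n+1)^{-1/3}$.

Let $L\ge1$. For admissible parameters, (1.5) converges strongly to the solution of (1.4) for every $L$-Lipschitzian pseudocontraction with a fixed point if $\rho(F)\sqrt{L^2-1}<\eta$ (Theorem 2.2). Conversely, every $F$ with $L\rho(F)>\kappa$ fails for some such mapping and some admissible parameters (Theorem 2.4). Hence the gradients are exactly the perturbations that work for all $L$, however large $\kappa/\eta$ may be. In particular, the principle of [10] does not carry over to (1.5) for pseudocontractions. We also show that no perturbation can replace the shrinking projection for cyclic families, provided that $L>1$ and $C$ is not contained in a line (Theorem 2.9).

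The convergence proof uses the energy $\|x-p\|^2+\|x-Tx\|^2$, corrected by a line integral of $F$. Adding an integral of the nonlinearity to a quadratic energy is the device of Lur'e and Popov in absolute stability theory. The counterexamples combine the rotation used in [2] with first-order averaging. Both general techniques are described in [16].

We need five lemmas. The first is standard.

**Lemma 1.1** (see [5, 17]). *Let $T:C\to C$ be a continuous pseudocontraction. Then $\operatorname{Fix}(T)$ is closed and convex. If $z_k\in C$, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $z\in\operatorname{Fix}(T)$.*

A Lipschitzian, strongly monotone variational inequality on a nonempty closed convex set has a unique solution. Thus (1.4) has a unique solution when such a mapping $T$ has a fixed point.

**Lemma 1.2.** *Let $Y_n,\delta_n,M\ge0$ and $t_n\in[0,1]$, with $\sum t_n=\infty$ and $\sum\delta_n<\infty$. If $Y_{n+1}\le(1-t_n+\delta_n)Y_n+t_nM$, then $\limsup Y_n\le M$.*

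*Proof.* Since $\max\{Y_{n+1},M\}\le(1+\delta_n)\max\{Y_n,M\}$, the sequence has an upper bound $B$. Hence $(Y_{n+1}-M)^+\le(1-t_n)(Y_n-M)^++B\delta_n$. Iterating from an index $k$ gives $\limsup(Y_n-M)^+\le B\sum_{n\ge k}\delta_n$. Let $k\to\infty$. □

Let $\Pi$ be an affine plane in which $C\cap\Pi$ has nonempty interior, and identify $\Pi$ isometrically with $\mathbb C$. Let $G:C\cap\Pi\to\mathbb C$ be the component of $F$ parallel to $\Pi$. It also satisfies (1.2). At an interior point where $G$ is real-differentiable, write
$$DG\,h=ch+c'\bar h,\qquad c,c'\in\mathbb C.$$
We call any number $c$ obtained in this way a *planar derivative* of $F$.

**Lemma 1.3.** (i) *Every planar derivative satisfies $\operatorname{Re}c\ge\eta$ and $|c|\le\kappa$. Moreover,*
$$\rho(F)\le\sup|\operatorname{Im}c|\le\sqrt{\kappa^2-\eta^2},$$
*where the supremum is over all planar derivatives and is $0$ if there are none.*

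(ii) *If $0\in C$ and $\varphi(u)=J(0,u)$, then*
$$\langle Fu,u'-u\rangle\le\varphi(u')-\varphi(u)+\rho(F)\|u\|\,\|u'-u\|,\quad\forall u,u'\in C.\tag{1.7}$$

*Proof.* The number $c$ is the mean of $(DG\,h)\bar h$ over $|h|=1$, which gives the two bounds on $c$. By Rademacher's theorem, $G$ is differentiable almost everywhere, and its curl is $2\operatorname{Im}c$. Green's formula for Lipschitz fields gives (1.6) with $\rho=\sup|\operatorname{Im}c|$ for nondegenerate triangles. For collinear points the left side of (1.6) vanishes. This proves (i).

Monotonicity of $F$ gives $\langle Fu,u'-u\rangle\le J(u,u')$. Now apply (1.6) to the triangle $0,u,u'$, whose area is at most $\frac12\|u\|\|u'-u\|$. □

The next lemma uses Browder's regularization [18].

**Lemma 1.4.** *Let $T:C\to C$ be a Lipschitzian pseudocontraction with $0\in\operatorname{Fix}(T)$. Let $b\in H$ satisfy $\langle b,y\rangle\ge0$ for all $y\in\operatorname{Fix}(T)$. For each $\varepsilon>0$ there are $t>0$ and $z\in C$ such that*
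$$-\langle b,x\rangle\le t^{-1}\langle x-Tx,x-z\rangle+\varepsilon(1+\|x\|^2),\quad\forall x\in C.\tag{1.8}$$

*Proof.* Put $A=I-T$. For $t>0$ let $z_t\in C$ solve the strongly monotone variational inequality
$$\langle Az_t+t(z_t+b),y-z_t\rangle\ge0,\quad\forall y\in C.$$
Taking $y=0$ and using $\langle Az_t,z_t\rangle\ge0$ gives $\|z_t\|^2\le-\langle b,z_t\rangle$, so $\|z_t\|\le\|b\|$. Taking $y=Tz_t$ gives $\|Az_t\|\le2t\|b\|$. By Lemma 1.1, all weak cluster points of $z_t$ as $t\to0$ are fixed points. Hence $\limsup_{t\to0}(-\langle b,z_t\rangle)\le0$, and $z_t\to0$.

For $x\in C$, monotonicity gives $\langle Ax,x-z_t\rangle\ge-t\langle z_t+b,x-z_t\rangle$. Therefore
$$-\langle b,x\rangle\le t^{-1}\langle Ax,x-z_t\rangle+\|z_t\|(\|x\|+\|b\|).$$
Take $t$ small and $z=z_t$. □

**Lemma 1.5.** *Let $\Pi\cong\mathbb C$ be a plane through $0$, and suppose that $0$ is interior to $C\cap\Pi$ in $\Pi$. Let $Q$ be the orthogonal projection onto $\Pi$, and let $G=QF$. Let $\tau=1+i\sigma$, where $\sigma\in\mathbb R\setminus\{0\}$ and $|\tau|<L$. For every sufficiently small $r>0$ there is an $L$-Lipschitzian pseudocontraction $T:C\to C$ such that:*

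(i) *$T(C)$ is a bounded subset of $\Pi$ and $\operatorname{Fix}(T)=\{0\}$;*

(ii) *uniformly for $x\in C$ with $|Qx|\le2r$ and for $\lambda>0$,*
$$QP_C[Tx-\lambda F(Tx)]=\tau Qx-\lambda G(\tau Qx)+O(\lambda^2).\tag{1.9}$$

*Proof.* Choose $\varepsilon\in(0,1]$ with $|\tau|+\varepsilon\le L$. Let $\psi:\mathbb R\to\mathbb C$ equal $\tau$ on $(-\infty,0]$, then move at speed $\varepsilon$ along the segments from $\tau$ to $i\sigma$ and from $i\sigma$ to $0$, and then remain at $0$. Put $Sz=\psi(\log|z|)z$ and $S0=0$.

Off the origin and three circles, with $e=z/|z|$,
$$DS(z)h=\psi h+\langle e,h\rangle\psi'e.$$
Thus $|DS(z)h|\le L|h|$, and
$$\langle DS(z)h,h\rangle=(\operatorname{Re}\psi)|h|^2+\langle e,h\rangle\langle\psi'e,h\rangle\le|h|^2.$$
For the last inequality, note that $\operatorname{Re}\psi\le1$ everywhere. On the first segment $\psi'=-\varepsilon$. On the second, $\operatorname{Re}\psi=0$ and $|\psi'|\le1$. Elsewhere $\psi'=0$. Integration along line segments shows that $S$ is an $L$-Lipschitzian pseudocontraction. Its range is bounded. Its only fixed point is $0$, since $\psi$ never equals $1$.

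Define $Tx=2rS(Qx/(2r))$. Take $r$ so small that $C$ contains the range of $T$ and the disc in $\Pi$ of radius $(2L+1)r$ about $0$. Then $T$ is $L$-Lipschitzian and
$$\langle Tx-Ty,x-y\rangle=\langle Tx-Ty,Qx-Qy\rangle\le|Qx-Qy|^2.$$
So $T$ is a pseudocontraction satisfying (i).

If $|Qx|\le2r$, then $u:=Tx=\tau Qx$. Put $v=P_C(u-\lambda Fu)$ and $\xi=u-\lambda Fu-v$. As $u\in C$, both $\|\xi\|$ and $\|u-v\|$ are at most $\lambda\|Fu\|$. For $h\in\Pi$ with $|h|\le r$ we have $u+h\in C$, so $\langle\xi,u+h-v\rangle\le0$. Hence $r|Q\xi|\le\lambda^2\|Fu\|^2$, which proves (ii). □

## 2. Main Results

For $L\ge1$ we write $\omega=\sqrt{L^2-1}$. For any sequence we write $\Delta a_n=a_{n+1}-a_n$.

**Algorithm 2.1.** Given a pseudocontraction $T:C\to C$, parameters $\alpha_n\in(0,1]$ and $\lambda_n>0$, and a point $x_0\in C$, set
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C[Tx_n-\lambda_nF(Tx_n)],\quad n\ge0.\tag{2.1}$$

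The convergence theorem allows a weaker condition than (C3).

**Theorem 2.2.** *Let $F$ satisfy (1.2), and let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction with a fixed point. Assume (C1) and (C2). Suppose that $\theta:=\limsup\alpha_n/\lambda_n$ is finite and*
$$\omega\rho(F)+\tfrac12\omega^2\theta<\eta.\tag{2.2}$$
*Then, for every $x_0\in C$, the sequence (2.1) converges strongly to the solution $p$ of (1.4).*

*Proof.* By translation we may assume $p=0$. Put $b=F(0)$, $\rho=\rho(F)$ and $\gamma=\eta-\omega\rho-\frac12\omega^2\theta>0$. Define
$$u_n=Tx_n,\quad a_n=u_n-x_n,\quad f_n=Fu_n,\quad w_n=u_n-\lambda_nf_n,\quad v_n=P_Cw_n,$$
$$\nu_n=\frac{w_n-v_n}{\lambda_n},\qquad g_n=f_n+\nu_n=\frac{u_n-v_n}{\lambda_n},\qquad d_n=v_n-x_n.$$
Then
$$\Delta x_n=\alpha_nd_n,\qquad d_n=a_n-\lambda_ng_n.\tag{2.3}$$
Since $u_n\in C$, both $\|\nu_n\|$ and $\|g_n\|$ are at most $\|f_n\|$. Since $0\in C$ and $T0=0$,
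$$\langle\nu_n,v_n\rangle\ge0,\qquad s_n:=-\langle a_n,x_n\rangle\ge0.\tag{2.4}$$

We do not yet know that $\{x_n\}$ is bounded, so we measure errors against $m_n=1+\|x_n\|^2$. All the vectors above, with index $n$ or $n+1$, have norm $O(m_n^{1/2})$. The increments $\Delta x_n$, $\Delta u_n$ and $\Delta f_n$ have norm $O(\alpha_nm_n^{1/2})$.

Call a real sequence *negligible* if its absolute value is at most $(\varepsilon_n'\alpha_n\lambda_n+\delta_n')m_n$, where $\varepsilon'_n,\delta'_n\ge0$, $\varepsilon_n'\to0$ and $\sum\delta_n'<\infty$. By (C1), (C2) and $\alpha_n=O(\lambda_n)$, terms of order
$$\alpha_n\lambda_n^2m_n,\qquad\alpha_n^2\lambda_nm_n,\qquad|\Delta\lambda_n|m_n$$
are negligible. The symbols $\lesssim$ and $\approx$ denote inequality and equality, for all large $n$, up to a negligible sequence. In particular,
$$\lambda_n\Delta h_n\approx\Delta(\lambda_nh_n)\quad\text{whenever }h_n=O(m_n).\tag{2.5}$$

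*Step 1: an energy inequality.* Let $E_n=\frac12\|x_n\|^2+\frac12\|a_n\|^2$. By (2.3),
$$\tfrac12\Delta\|x_n\|^2=-\alpha_ns_n-\alpha_n\lambda_n\langle g_n,x_n\rangle+\tfrac12\alpha_n^2\|d_n\|^2.$$
Pseudocontractivity gives $\langle\Delta a_n,d_n\rangle\le0$. The Lipschitz bound $\|\Delta x_n+\Delta a_n\|\le L\|\Delta x_n\|$ gives
$$\|\Delta a_n\|^2\le\omega^2\alpha_n^2\|d_n\|^2-2\alpha_n\langle\Delta a_n,d_n\rangle.$$
Using $a_n=d_n+\lambda_ng_n$ and $\Delta a_n=\Delta u_n-\alpha_nd_n$, we get
$$\begin{aligned}\tfrac12\Delta\|a_n\|^2&\le(1-\alpha_n)\langle\Delta a_n,d_n\rangle+\lambda_n\langle g_n,\Delta a_n\rangle+\tfrac12\omega^2\alpha_n^2\|d_n\|^2\\&\le\lambda_n\langle g_n,\Delta u_n\rangle-\alpha_n\lambda_n\langle g_n,d_n\rangle+\tfrac12\omega^2\alpha_n^2\|d_n\|^2.\end{aligned}$$
Since $x_n+d_n=v_n$ and $1+\omega^2=L^2$, addition yields
$$\Delta E_n\le-\alpha_ns_n+\tfrac12L^2\alpha_n^2\|d_n\|^2-\alpha_n\lambda_n\langle g_n,v_n\rangle+\lambda_n\langle g_n,\Delta u_n\rangle.\tag{2.6}$$
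The gain from including $\|a_n\|^2$ is that $g_n$ is now paired with $v_n$, which is close to the point where $F$ was evaluated.

*Step 2: the terms of (2.6).* From $\|u_n\|^2=\|x_n\|^2-2s_n+\|a_n\|^2$ and $\|u_n\|\le L\|x_n\|$ we obtain
$$L^2\|a_n\|^2\le\omega^2\|u_n\|^2+2L^2s_n,\qquad\|u_n\|^2\ge\|x_n\|^2-2s_n.\tag{2.7}$$
As $\|d_n\|^2=\|a_n\|^2+O(\lambda_nm_n)$ and $\alpha_n\le(\theta+o(1))\lambda_n$,
$$\tfrac12L^2\alpha_n^2\|d_n\|^2\lesssim\tfrac12\omega^2\theta\,\alpha_n\lambda_n\|u_n\|^2+L^2\alpha_n^2s_n.\tag{2.8}$$
By (2.4), $\langle g_n,v_n\rangle\ge\langle f_n,v_n\rangle=\langle f_n,u_n\rangle+O(\lambda_nm_n)$. Strong monotonicity therefore gives
$$-\alpha_n\lambda_n\langle g_n,v_n\rangle\lesssim-\alpha_n\lambda_n\big(\eta\|u_n\|^2+\langle b,u_n\rangle\big).\tag{2.9}$$

We split the last term of (2.6) using $g_n=f_n+\nu_n$. By (2.3) and (2.7),
$$\|\Delta u_n\|\le\alpha_nL\|d_n\|\le\alpha_n\big(\omega\|u_n\|+L\sqrt{2s_n}+O(\lambda_nm_n^{1/2})\big).$$
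Also $\lambda_n\rho L\|u_n\|\sqrt{2s_n}\le\frac12s_n+\lambda_n^2\rho^2L^2\|u_n\|^2$, and $\varphi(u_n)=O(m_n)$. Thus (1.7) and (2.5) give
$$\lambda_n\langle f_n,\Delta u_n\rangle\lesssim\Delta\big(\lambda_n\varphi(u_n)\big)+\omega\rho\,\alpha_n\lambda_n\|u_n\|^2+\tfrac12\alpha_ns_n.\tag{2.10}$$

Next let $D_n=\frac12\operatorname{dist}(w_n,C)^2$, so that $D_n=O(\lambda_n^2m_n)$. The function $\frac12\operatorname{dist}(\cdot,C)^2$ is convex with gradient $I-P_C$. Hence $\lambda_n\langle\nu_n,\Delta w_n\rangle\le\Delta D_n$. The difference $\Delta u_n-\Delta w_n=\Delta(\lambda_nf_n)$ has norm $O\big((\alpha_n\lambda_n+|\Delta\lambda_n|)m_n^{1/2}\big)$, so
$$\lambda_n\langle\nu_n,\Delta u_n\rangle\lesssim\Delta D_n.\tag{2.11}$$

Put $V_n=E_n-\lambda_n\varphi(u_n)-D_n$. Substituting (2.8)–(2.11) into (2.6), we find
$$\Delta V_n\lesssim-\big(\tfrac12-L^2\alpha_n\big)\alpha_ns_n-\alpha_n\lambda_n\big(\gamma\|u_n\|^2+\langle b,u_n\rangle\big).$$
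For large $n$ we have $L^2\alpha_n+2\gamma\lambda_n\le\frac12$. The second inequality in (2.7) then gives
$$\Delta V_n\lesssim-\alpha_n\lambda_n\big(\gamma\|x_n\|^2+\langle b,u_n\rangle\big).\tag{2.12}$$

*Step 3: the linear term.* Fix $0<\varepsilon\le\min\{1,\gamma/4\}$. By (1.4), Lemma 1.4 applies to $b$; let $t$ and $z$ be as in that lemma. From now on, negligible terms may depend on $\varepsilon$. By (2.3) and (2.5),
$$\alpha_n\lambda_n\langle b,a_n\rangle\approx\lambda_n\langle b,\Delta x_n\rangle\approx\Delta\big(\lambda_n\langle b,x_n\rangle\big),$$
$$\alpha_n\lambda_n\langle a_n,x_n-z\rangle\approx\lambda_n\langle\Delta x_n,x_n-z\rangle\approx\tfrac12\Delta\big(\lambda_n\|x_n-z\|^2\big).$$
By (1.8),
$$-\langle b,u_n\rangle\le-\langle b,a_n\rangle-t^{-1}\langle a_n,x_n-z\rangle+\varepsilon m_n.$$
Consequently, the sequence
$$W_n=V_n+\lambda_n\langle b,x_n\rangle+\frac{\lambda_n}{2t}\|x_n-z\|^2$$
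satisfies
$$\Delta W_n\lesssim-\alpha_n\lambda_n\big(\gamma\|x_n\|^2-\varepsilon m_n\big),\qquad W_n=E_n+O(\lambda_nm_n).\tag{2.13}$$

*Step 4: convergence.* Let $Y_n=W_n+\varepsilon$ and $K=1+\frac12(L+1)^2$. For large $n$ we have $|W_n-E_n|\le\varepsilon m_n/4$. Since $\|a_n\|\le(L+1)\|x_n\|$, it follows that
$$\tfrac14\varepsilon m_n\le\tfrac14(\|x_n\|^2+\varepsilon)\le Y_n\le K\|x_n\|^2+2\varepsilon.\tag{2.14}$$
By (2.13), there is a nonnegative summable sequence $\{\delta_n'\}$ such that, for large $n$,
$$\Delta Y_n\le-\alpha_n\lambda_n\big(\gamma\|x_n\|^2-2\varepsilon m_n\big)+\delta_n'm_n\le-\alpha_n\lambda_n\big(\tfrac\gamma2\|x_n\|^2-2\varepsilon\big)+\delta_n'm_n.$$
With $\beta=\gamma/(2K)$, (2.14) turns this into
$$Y_{n+1}\le\Big(1-\beta\alpha_n\lambda_n+\frac{4\delta_n'}{\varepsilon}\Big)Y_n+\beta\alpha_n\lambda_n\Big(2+\frac2\beta\Big)\varepsilon.$$
Lemma 1.2 and (2.14) give $\limsup\|x_n\|^2\le8(1+1/\beta)\varepsilon$. Since $\beta$ does not depend on $\varepsilon$, we conclude that $x_n\to0$. □

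**Example 2.3** (sharpness of (2.2)). Let $L>1$, $\eta>0$ and $\rho\ge0$. On $C=H=\mathbb C$ put
$$Tx=(1+i\omega)x,\qquad Fx=(\eta+i\rho)x.$$
Then $T$ is an $L$-Lipschitzian pseudocontraction with $\operatorname{Fix}(T)=\{0\}$. The mapping $F$ satisfies (1.2) with $\kappa^2=\eta^2+\rho^2$, and $\rho(F)=\rho$. The iteration is $x_{n+1}=q_nx_n$, where
$$q_n=1+\alpha_n\lambda_n(\omega\rho-\eta)+i\alpha_n\big(\omega-\lambda_n(\rho+\omega\eta)\big).$$
If $\omega\rho\ge\eta$, then $|x_n|$ is nondecreasing for every choice of parameters. If (C1) holds and $\alpha_n/\lambda_n\to\theta<\infty$, then
$$|q_n|^2=1+2\alpha_n\lambda_n\big(\omega\rho+\tfrac12\omega^2\theta-\eta+o(1)\big).$$
So $|x_n|\to\infty$ for $x_0\ne0$ whenever (2.2) is strictly reversed.

The obstruction in this example is present in every perturbation that is not a gradient, on every domain.

**Theorem 2.4.** *Let $F$ satisfy (1.2), and suppose that $L\rho(F)>\kappa$. There are an $L$-Lipschitzian pseudocontraction $T:C\to C$ with a unique fixed point $p$, and a point $x^*\in C$, with the following property. For all parameters satisfying (C1), (C2) and $\alpha_n\to0$, and all sufficiently large $m$, the iteration (2.1) started at $x_m=x^*$ has no subsequence converging weakly to $p$.*

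*Proof.* By Lemma 1.3 there are a plane $\Pi$ and a point $p$ at which the planar derivative satisfies $L|\operatorname{Im}c|>\kappa\ge|c|$. Hence $\omega|\operatorname{Im}c|>\operatorname{Re}c>0$. Choose a real $\sigma$ with $|\sigma|<\omega$ and $\sigma\operatorname{Im}c>\operatorname{Re}c$. With $\tau=1+i\sigma$ we have $\sigma\neq0$, $|\tau|<L$ and
$$\gamma:=-\operatorname{Re}(c\tau)>0.$$
Translate so that $p=0$, and put $b=G(0)$. Take $T$ from Lemma 1.5, with $r$ so small that also
$$|G(\tau z)-b-c\tau z-c'\bar\tau\bar z|\le\tfrac12\gamma|z|,\quad|z|\le2r.\tag{2.15}$$

Let $x^*\in C\cap\Pi$ have norm $r$, start at $x_m=x^*$, and put $z_n=Qx_n$. Take $m$ so large that $\lambda_n\le1$ for $n\ge m$. Since $T$ has bounded range, the iterates stay in a bounded set independent of $m$. In particular $\Delta z_n=O(\alpha_n)$. All constants below are independent of $m$ and $n$.

If $|z_n|\le2r$, then (1.9) gives
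$$\Delta z_n=\alpha_n\big(i\sigma z_n-\lambda_nG(\tau z_n)+O(\lambda_n^2)\big).\tag{2.16}$$
Put $q(z)=2\operatorname{Re}(b\bar z+c'\bar\tau\bar z^2)$. From (2.15) and (2.16),
$$\Delta|z_n|^2\ge2\operatorname{Re}(\bar z_n\Delta z_n)\ge\alpha_n\lambda_n\big(\gamma|z_n|^2-q(z_n)-O(\lambda_n)\big).$$
To cancel $q$, define
$$\Psi(z)=2\operatorname{Re}\Big(\frac{i}{\sigma}b\bar z+\frac{i}{2\sigma}c'\bar\tau\bar z^2\Big).$$
Then $D\Psi(z)(i\sigma z)=q(z)$, so (2.16) gives $\Delta\Psi(z_n)=\alpha_n\big(q(z_n)+O(\alpha_n+\lambda_n)\big)$. By (C2), the sequence $U_n=|z_n|^2+\lambda_n\Psi(z_n)$ satisfies
$$\Delta U_n\ge\alpha_n\lambda_n\big(\gamma|z_n|^2-O(\alpha_n+\lambda_n+\varepsilon_n)\big)-O(\delta_n)$$
when $|z_n|\le2r$. Thus there is a constant $M$ such that, for large $m$ and all $n\ge m$,
$$\Delta U_n\ge-M\delta_n\quad\text{whenever }r/2\le|z_n|\le2r.\tag{2.17}$$
Enlarge $M$ so that $|\Psi(z)|\le M$ for $|z|\le2r$.

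Suppose that $|z_k|<r/2$ for some $k>m$, and take the first such $k$. Let $j\in[m,k)$ be the last index with $|z_j|\ge r$. For large $m$ we have $|z_j|\le|z_{j+1}|+O(\alpha_j)\le2r$. Hence (2.17) applies for $j\le n<k$, and summation gives
$$\tfrac14r^2>|z_k|^2\ge r^2-M\Big(\lambda_j+\lambda_k+\sum_{n\ge m}\delta_n\Big).$$
This is impossible when $m$ is large. Therefore $|Qx_n|\ge r/2$ for all $n\ge m$. As $Q$ has finite rank, no subsequence of $\{x_n\}$ converges weakly to $0$. □

We can now answer the question of Section 1.

**Corollary 2.5.** *For a mapping $F$ satisfying (1.2), the following are equivalent.*

(i) *$F$ is a gradient.*

(ii) *For every Lipschitzian pseudocontraction $T:C\to C$ with a fixed point, all admissible parameters and every $x_0\in C$, the sequence (2.1) converges strongly to the solution of (1.4).*

(iii) *For all such data, some subsequence of (2.1) converges weakly to a fixed point of $T$.*

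*Proof.* If (i) holds and the parameters are admissible, then $\rho(F)=\theta=0$. So (2.2) holds for every $L$, and (ii) follows. Clearly (ii) implies (iii). If (i) fails, apply Theorem 2.4 with $L>\kappa/\rho(F)$. Deleting finitely many initial terms preserves admissibility, so (iii) fails. □

**Corollary 2.6.** *Fix $\kappa\ge\eta>0$ and $L\ge1$. The sequence (2.1) converges strongly to the solution of (1.4) for all $H$ and $C$, all $F$ satisfying (1.2), all $L$-Lipschitzian pseudocontractions with a fixed point, all admissible parameters and all initial points if and only if*
$$\frac1{L^2}+\frac{\eta^2}{\kappa^2}>1.\tag{2.18}$$

*Proof.* Inequality (2.18) is equivalent to $\omega\sqrt{\kappa^2-\eta^2}<\eta$. If it holds, use Lemma 1.3(i) and Theorem 2.2. Otherwise use Example 2.3 with $\rho=\sqrt{\kappa^2-\eta^2}$. □

**Corollary 2.7.** *Let $A:H\to H$ be monotone and $\ell$-Lipschitzian, with $A^{-1}(0)\ne\emptyset$. Let $F:H\to H$ satisfy (1.2) and $\ell\rho(F)<\eta$. For admissible parameters, the sequence*
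$$x_{n+1}=x_n-\alpha_n\big(Ax_n+\lambda_nF(x_n-Ax_n)\big)$$
*converges strongly to the solution of the variational inequality for $F$ over $A^{-1}(0)$.*

*Proof.* By monotonicity of $A$, the pseudocontraction $T=I-A$ is $\sqrt{1+\ell^2}$-Lipschitzian. Apply Theorem 2.2 with $\omega=\ell$. □

We turn to a finite family of mappings. Deleting the shrinking projection from [5, Algorithm 2.6] leaves the following scheme.

**Algorithm 2.8.** Let $T_1,\dots,T_N:C\to C$ be pseudocontractions, with indices extended periodically. Given $x_0\in C$, set
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C[T_nx_n-\lambda_nF(T_nx_n)],\quad n\ge0.\tag{2.19}$$

For this scheme even gradients fail, because rotations in opposite directions can cancel.

**Theorem 2.9.** *Suppose that $C$ is not contained in a line. Let $F$ satisfy (1.2), and let $L>1$ and $N\ge2$. There are $L$-Lipschitzian pseudocontractions $T_1,\dots,T_N:C\to C$, all with the same unique fixed point $p$, with the following property. For all admissible parameters with $\sum|\Delta\alpha_n|<\infty$ and every $x_0\in C$, the sequence (2.19) does not converge weakly to $p$.*

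*Proof.* Choose a plane $\Pi$ in which $C\cap\Pi$ has nonempty interior. The planar component $G$ is strongly monotone, hence injective. So there is an interior point $p$ with $b:=G(p)\ne0$. Translate so that $p=0$.

Choose nonzero reals $\sigma_1,\dots,\sigma_N$ with $|\sigma_j|<\omega$ and $\sum_j\sigma_j=0$, and extend them periodically. The partial sums $B_n=\sum_{k=0}^{n-1}\sigma_k$ are bounded. Let $T_j$ be given by Lemma 1.5 with $\sigma=\sigma_j$ and a common $r$.

Suppose that $x_n\rightharpoonup0$. Then $z_n=Qx_n\to0$, and (1.9) gives
$$\Delta z_n=i\alpha_n\sigma_nz_n-\alpha_n\lambda_n(b+o(1)).$$
Put $\zeta_n=(1-i\alpha_nB_n)z_n$. We have
$$\Delta(\alpha_nB_nz_n)=\alpha_n\sigma_nz_n+\alpha_nB_{n+1}\Delta z_n+(\Delta\alpha_n)B_{n+1}z_{n+1}.$$
The middle term is $O(\alpha_n^2)$, which is $o(\alpha_n\lambda_n)$ by (C3). Hence
$$\Delta\zeta_n=-\alpha_n\lambda_n(b+o(1))+O(|\Delta\alpha_n|).$$
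By (C1), $\operatorname{Re}(\bar b\zeta_n)\to-\infty$. This contradicts $\zeta_n\to0$. □

**Remark 2.10.** For a fixed $F$, let $L^*(F)$ be the supremum of those $L\ge1$ for which Corollary 2.5(ii) holds within the class of $L$-Lipschitzian pseudocontractions. Then $L^*(F)=\infty$ exactly for gradients. For every other $F$, Theorems 2.2 and 2.4 give
$$\frac{\sqrt{\eta^2+\rho(F)^2}}{\rho(F)}\le L^*(F)\le\frac{\kappa}{\rho(F)}.$$
The two bounds coincide when $\rho(F)^2=\kappa^2-\eta^2$, and they always differ by a factor of at most $\kappa/\eta$. The proof of Theorem 2.4 gives the finer bound $L^*(F)\le\inf|c|/|\operatorname{Im}c|$, taken over the planar derivatives of $F$. We do not know whether this is an equality for every $F$.

## References

[1] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.

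[2] C. E. Chidume and S. A. Mutangadura, "An example on the Mann iteration method for Lipschitz pseudocontractions," *Proceedings of the American Mathematical Society*, vol. 129, pp. 2359–2363, 2001.

[3] S. Ishikawa, "Fixed points by a new iteration method," *Proceedings of the American Mathematical Society*, vol. 44, pp. 147–150, 1974.

[4] Y. Yao, Y.-C. Liou, and G. Marino, "A hybrid algorithm for pseudo-contractive mappings," *Nonlinear Analysis*, vol. 71, pp. 4997–5002, 2009.

[5] L.-C. Ceng and C.-F. Wen, "Hybrid method with perturbation for Lipschitzian pseudocontractions," *Journal of Applied Mathematics*, vol. 2012, Article ID 250538, 2012.

[6] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

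[7] H. K. Xu and T. H. Kim, "Convergence of hybrid steepest-descent methods for variational inequalities," *Journal of Optimization Theory and Applications*, vol. 119, pp. 185–201, 2003.

[8] L. C. Zeng, N. C. Wong, and J. C. Yao, "Convergence analysis of modified hybrid steepest-descent methods with variable parameters for variational inequalities," *Journal of Optimization Theory and Applications*, vol. 132, pp. 51–69, 2007.

[9] S. He and X.-L. Liang, "Hybrid steepest-descent methods for solving variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *Fixed Point Theory and Applications*, vol. 2010, Article ID 673932, 2010.

[10] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[11] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 48, pp. 114–126, 1974.

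[12] C. E. Chidume and H. Zegeye, "Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps," *Proceedings of the American Mathematical Society*, vol. 132, pp. 831–840, 2004.

[13] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *Journal of Differential Equations*, vol. 245, pp. 3753–3763, 2008.

[14] A. Surina, A. Suggala, G. Tsoukalas, et al., "An improved last-iterate convergence rate for anchored gradient descent ascent," arXiv:2604.03782, 2026.

[15] Y. Cai and W. Zheng, "Last-iterate convergence of anchored gradient descent," arXiv:2604.12235, 2026.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd edition, Prentice Hall, Upper Saddle River, NJ, 2002.

[17] H. Zhou, "Convergence theorems of common fixed points for a finite family of Lipschitz pseudocontractions in Banach spaces," *Nonlinear Analysis*, vol. 68, pp. 2977–2983, 2008.

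[18] F. E. Browder, "Existence and approximation of solutions of nonlinear variational inequalities," *Proceedings of the National Academy of Sciences of the USA*, vol. 56, pp. 1080–1086, 1966.
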